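# Sufficient Dimension Reduction via α-Distance Covariance: Optimal Rates and Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yu and Zhang (2024) estimate the central subspace by maximizing α-distance covariance (α-dCov). They state consistency in fixed dimension and local convergence of a projected gradient method. We strengthen both results under their independence condition, with sub-Gaussian instead of compactly supported predictors. When directions are extracted successively, the regularized estimator attains the minimax rate $\sqrt{p/n}$ for every $0<\alpha<2$ and $p=o(n)$, provided the response has a moment of order above $\alpha$. No smoothness or curvature condition is needed. Consistency in fixed dimension requires only a moment of order above $\alpha/2$, and this exponent is sharp. We also bound the effect of adversarial response outliers. Projected gradient ascent approaches the central subspace geometrically from every start above an explicit level, and one random start per direction succeeds with polynomially many observations and iterations.

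## 1. Introduction

Let $Y$ be a real response and $X\in\mathbb R^p$ a predictor. Sufficient dimension reduction (SDR) looks for a $p\times d$ matrix $\beta$, with $d$ as small as possible, such that
$$Y\perp\!\!\!\perp X\mid\beta^TX .$$
The target is the column space of $\beta$, called the central subspace.

Sheng and Yin (2013, 2016) estimate this space by maximizing distance covariance, and give root-$n$ theory for fixed $p$. Wu and Chen (2021) develop a faster algorithm for their criterion. Huang, Yu and Zhang (2024), henceforth HYZ, raise the distances to a power $\alpha$ to gain robustness. Their Proposition 3.1 asserts consistency, without a rate, when $p$ is fixed, $X$ has compact support, and the relevant and irrelevant parts of $X$ are independent. Their Theorem 3.2 says that accumulation points of their algorithm are stationary. It also gives convergence from a start close to an isolated maximizer with quadratic growth.

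Related results exist for other criteria. Vempala and Xiao (2011) learn a relevant subspace in polynomial time from local optima of moments, under a similar independence condition. Jordan, Liu and Ruan (2021) and Chen, Li, Liu and Ruan (2023) show that kernel objectives discard independent noise without a penalty. Li and Ruan (2025) prove that a population gradient flow for kernel ridge regression monotonically shrinks Gaussian noise directions. Our convergence proof uses a related mechanism, but treats sample iterates and non-Gaussian noise.

In this article, we obtain the following results.

* The regularized α-dCov estimator has the optimal rate in growing dimension, with explicit allowances for heavy tails and outliers (Theorem 3.3).
* The unregularized single-index estimator has the same rate if $Y$ has a moment of order above two, although its objective has cusps when $\alpha<1$ (Proposition 3.4).
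* The algorithm reaches the central subspace without being started near it (Theorem 3.5 and Corollary 3.6).

We know of no earlier optimal rate in $(n,p)$, or global recovery guarantee, for dCov-based SDR. For $d=1$ our criterion is exactly that of HYZ. For $d\ge2$ we apply it one direction at a time, for a reason given in Section 1.2.

Section 2 presents the algorithm and Section 3 the theory. Section 4 gives examples showing sharpness, and Section 5 discusses limitations.

### 1.1. Generalized distance covariance

Fix $0<\alpha<2$ and $\eta\ge0$. The Fourier formula behind distance covariance (Székely, Rizzo and Bakirov, 2007) has the regularized form
$$(|x|^2+\eta)^{\alpha/2}-\eta^{\alpha/2}=\int(1-\cos t^Tx)\,d\pi_\eta(t),\qquad x\in\mathbb R^N.\tag{1}$$
Here $\pi_\eta$ has density $|t|^{-N-\alpha}\chi(\sqrt\eta\,|t|)$, where
$$\chi(x)=c_\alpha\int_0^\infty(4\pi y)^{-N/2}e^{-1/(4y)-x^2y}\,y^{-1-\alpha/2}\,dy .$$
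This follows from $a^{\alpha/2}=c_\alpha\int_0^\infty(1-e^{-az})z^{-1-\alpha/2}dz$, on writing $e^{-z|x|^2}$ as a normal characteristic function. The function $\chi$ is positive, decreasing and $O(e^{-x/2})$. Thus $\pi_\eta$ decreases with $\eta$, and for $\eta>0$ it has finite moments of every order at least two.

### 1.2. Central Space Estimation via α-dCov

Let $(X_j,Y_j)$, $j\le n$, be an i.i.d. sample, and let $\hat\Sigma$ be the sample covariance of $X$. Let $\Gamma\in\mathbb R^{p\times k}$ hold the directions already found, and put $W_j=(\Gamma^TX_j,Y_j)$. Set $\eta'=0$ if $k=0$, and $\eta'=1$ otherwise. Let $(B_{jj'})$ be the doubly centered version of the matrix with entries $(|W_j-W_{j'}|^2+\eta')^{\alpha/2}$. The next direction maximizes
$$F(\beta)=\frac1{n^2}\sum_{j,j'}\big(|\beta^T(X_j-X_{j'})|^2+\eta\big)^{\alpha/2}B_{jj'}
\quad\text{subject to}\quad \beta^T\hat\Sigma\beta=1,\quad \Gamma^T\hat\Sigma\beta=0.\tag{2}$$
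For $k=0$, this is the objective $F_\eta$ of HYZ. If also $\eta=0$, it is the squared sample α-dCov. Successive extraction follows Yin, Li and Cook (2008).

HYZ instead maximize over all $d$ columns at once. Their consistency proof uses the assertion that a linear contraction of the predictor cannot increase α-dCov. This holds for $d=1$ but fails in higher dimension; compare Janson (2021, Example 6.10). Indeed, appending a coordinate $U_2$ independent of $(U_1,Y)$ multiplies the Fourier integrand by $|Ee^{it_2U_2}|^2$. Deleting $U_2$ therefore strictly increases a positive α-dCov, and this persists when $Y$ depends weakly on $U_2$. Criterion (2) avoids this step. We return to the joint criterion in Proposition 3.7.

Define $\Psi(w)=e^{i\langle\cdot,w\rangle}-1\in L^2(\pi_{\eta'})$. By (1),
$$\|\Psi(w)-\Psi(w')\|^2\le2|w-w'|^\alpha,\qquad\text{and also }\le2|w-w'|^2\text{ if }k\ge1.\tag{3}$$
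Put $h_j=\Psi(W_j)-n^{-1}\sum_{j'}\Psi(W_{j'})$ and $\bar h=n^{-1}\sum_j\|h_j\|$. Then $B_{jj'}=-\langle h_j,h_{j'}\rangle$, and (1) gives
$$F(\beta)=\int\|m(t\beta)\|^2d\pi_\eta(t),\qquad m(\tau)=\frac1n\sum_je^{i\tau^TX_j}h_j.\tag{4}$$
Since $\chi$ decreases, a change of variables yields
$$F(c\beta)\ge c^\alpha F(\beta)\quad(c\ge1),\qquad\text{and hence}\qquad\beta^T\nabla F(\beta)\ge\alpha F(\beta)\quad(\eta>0).\tag{5}$$

## 2. Algorithm

Let $\eta>0$ and $Z_j=\hat\Sigma^{-1/2}(X_j-\bar X)$. We replace the line search of HYZ by the step size
$$\gamma=\big(2L+96\,\eta^{\alpha/2-2}\bar h^2\big)^{-1},\qquad
L=2\alpha\eta^{\alpha/2-1}\bar h\,\Big\|\frac1n\sum_j\|h_j\|Z_jZ_j^T\Big\|.$$
It can be computed from the data, since $\|h_j\|^2=-B_{jj}$.

**Algorithm 1 (successive rSDR).** Start with $\Gamma$ empty. For $k=0,\dots,d-1$:

1. Form $F$ and $\gamma$, and choose $\beta_0$ satisfying the constraints in (2).
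2. For $l=0,1,\dots$, set
$$\tilde\beta=\beta_l+\gamma(\hat\Sigma^{-1}-\Gamma\Gamma^T)\nabla F(\beta_l),\qquad
\beta_{l+1}=\tilde\beta/(\tilde\beta^T\hat\Sigma\tilde\beta)^{1/2}.$$
3. Append the last iterate to $\Gamma$.

In the coordinates $\theta=\hat\Sigma^{1/2}\beta$, step 2 is a gradient step followed by projection onto the feasible sphere. For $k=0$ it is the first update of HYZ.

In these coordinates the gradient is $L$-Lipschitz. To see this, note that the second derivative of $(x^2+\eta)^{\alpha/2}$ is bounded in absolute value by $\alpha\eta^{\alpha/2-1}$, and that $|B_{jj'}|\le\|h_j\|\|h_{j'}\|$.

## 3. Consistency Theory

The procedure is affine equivariant, so we take $EX=0$ and $\operatorname{Cov}(X)=I_p$. Let $P$ be the orthogonal projection onto a subspace $S$ of dimension $d\ge1$. Put $Q=I-P$, $U=PX$ and $V=QX$. We assume the following.

**(A1)** $V$ is independent of $(U,Y)$, and no proper subspace of $S$ has the corresponding property.

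**(A2)** $E\exp\{(\omega^TX)^2/K^2\}\le2$ for every unit vector $\omega$.

**(A3)** $E|Y|^\kappa<\infty$ for some $\kappa>\alpha/2$.

Condition (A1) holds if $S$ is the central subspace and $U\perp\!\!\!\perp V$, which is the hypothesis of HYZ. Condition (A2) covers their compactly supported predictors as well as normal ones. We fix $d$, $K$ and the law of $(U,Y)$, with $U$ written in an orthonormal basis of $S$. The dimension $p$, the space $S$ and the law of $V$ may vary with $n$.

An adversary who sees the sample may change at most $\varepsilon n$ responses, each by at most $M$. Both $\varepsilon$ and $M$ may depend on $n$, and $F$ is computed from the altered data. Let $b=1/2$ if $\kappa>\alpha$, and otherwise fix any $b\in(0,1-\alpha/(2\kappa))$. Define
$$r=\sqrt p\,n^{-b}+(\varepsilon M^\alpha)^{1/2}\{p/n+\varepsilon\log(e/\varepsilon)\}^{1/2}.$$
We assume throughout that $r\to0$. For clean data with $\kappa>\alpha$, we have $r=\sqrt{p/n}$.

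We use two standard facts.

* **(T1)** (Vershynin, 2018, Theorem 4.6.1.) A matrix whose $N$ rows are independent copies of $X$ has norm at most $\sqrt N+C_K(\sqrt p+x)$ with probability at least $1-2e^{-x^2}$. Also, $\|\hat\Sigma-I\|=O_P(\sqrt{p/n})$.
* **(T2)** (Pinelis and Sakhanenko, 1986.) Let $\xi_1,\dots,\xi_N$ be independent centered elements of a separable Hilbert space, with $E\|\xi_j\|^s\le s!\,\sigma^2A^{s-2}/2$ for all integers $s\ge2$. Then $\|\sum_j\xi_j\|\le\sigma\sqrt{2Nx}+2Ax$ with probability at least $1-2e^{-x}$.

Below, $C$ denotes a constant or an $O_P(1)$ quantity. It does not depend on $\Gamma$, $\beta$, $\tau$ or the starting point. For $\eta>0$, it depends on $\eta$ only through a positive lower bound. Inequalities are asserted on events of probability tending to one. In particular, we assume $\|\hat\Sigma-I\|\le1/2$, so feasible vectors have length at most $\sqrt2$.

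Write $\rho=r+\|Q\Gamma\|$, $\ell(x)=\log^2(3+x)$ and $\varphi(\tau)=Ee^{i\tau^TV}$. Let $D_\omega$ denote the derivative along $\omega$. The population versions of $m$ and $F$ are
$$\mu(\tau)=E\big[e^{i\tau^TX}\{\Psi(\Gamma^TU,Y)-E\Psi(\Gamma^TU,Y)\}\big],\qquad f(\beta;\Gamma)=\int\|\mu(t\beta)\|^2d\pi_\eta(t).$$
By (A1), $\mu(\tau)=\varphi(\tau)\mu(P\tau)$. The sample error in this factorization is
$$R(\tau)=m(\tau)-\varphi(\tau)m(P\tau).$$

We also record some properties of $\varphi$. For unit $\omega$, we have $|D_\omega\varphi(\tau)|\le\min(1,|Q\tau|)$. Moreover, there is $t_0\in(0,1]$, depending only on $K$, such that for $\tau\perp S$ with $|\tau|\le t_0$,
$$|\varphi(\tau)|\ge\tfrac12,\qquad1-|\varphi(\tau)|^2\ge\tfrac12|\tau|^2,\qquad\operatorname{Re}\frac{D_\tau\varphi(\tau)}{\varphi(\tau)}\le0.\tag{6}$$
Indeed, let $G=\tau^T(V-V')$, with $V'$ an independent copy of $V$. Then $|\varphi|^2=E\cos G$ and $D_\tau|\varphi|^2=-E(G\sin G)$. Now expand, using $EG^2=2|\tau|^2$ and $EG^4\le C|\tau|^4$.

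**Lemma 3.1.** *Uniformly over $k\le d$, $\|\Gamma\|\le2$, $\tau\in\mathbb R^p$ and unit $\omega$, we have $\bar h\le C$ and*
$$\|(m-\mu)(\tau)\|+\|D_\omega(m-\mu)(\tau)\|\le C\rho\,\ell(|\tau|).\tag{7}$$
*Consequently $\|D_\omega m(\tau)\|\le C\ell(|\tau|)$, and*
$$\|R(\tau)\|\le C\rho\,\ell(|\tau|)\min(1,|Q\tau|),\qquad\|D_\omega R(\tau)\|\le C\rho\,\ell(|\tau|)\quad(\omega\perp S),\tag{8}$$
$$\sup_{|\beta|\le2}\big|F(\beta)^{1/2}-f(\beta;\Gamma)^{1/2}\big|\le C\rho\qquad(\eta\ge0).\tag{9}$$

**Proof.** Let $h_j^0$ and $m^0$ be formed from $\Psi_j=\Psi(\Gamma^TU_j,Y_j)$, using the clean responses. We first prove (7) for $m^0$, with $r$ in place of $\rho$.

Both $m^0$ and $D_\omega m^0$ are sample covariances. It therefore suffices to treat averages of
$$g_j(z)=(\omega^TX_j)^se^{i\tau^TX_j}\Psi_j,\qquad z=(\tau,\omega,P\Gamma),\quad s\in\{0,1\},$$
and the same averages with $\Psi_j$ replaced by $1$. Their expectations are bounded, by (3) and Hölder's inequality.

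Symmetrize with independent signs $\epsilon_j$, and condition on all the $(U_j,Y_j)$. Put
$$a_j=(1+|U_j|)^3(1+|Y_j|^{\alpha/2}),\qquad\xi_j=\epsilon_jg_j/a_j.$$
By (3), $\|\xi_j(z)\|\le C(1+|\omega^TV_j|)$, and
$$\|\xi_j(z)-\xi_j(z')\|\le C(1+|\omega^TV_j|)\big(|z-z'|+|(\tau-\tau')^TV_j|\big)+C|(\omega-\omega')^TV_j|.$$
By (A1) and (A2), these two bounds have conditional sub-exponential norms at most $C$ and $C|z-z'|$.

The parameter set with $|\tau|\le T$ has $2^{-l}$-nets of log-cardinality $H_l\le Cp\{\log(3+T)+l\}$. For a fixed set $J$ of $N$ indices, chaining with (T2) gives
$$E\sup_{z:\,|\tau|\le T}\Big\|\sum_{j\in J}\xi_j(z)\Big\|\le C\sum_{l\ge0}2^{-l}\big(\sqrt{NH_l}+H_l\big)\le C\log(3+T)\big(\sqrt{Np}+p\big).$$
If $N\ge p$, the term $p$ can be absorbed. If $N<p$, Cauchy–Schwarz and (T1) bound the left side directly by $C\sqrt{Np}$. Summing over the ranges $2^l\le\log(3+|\tau|)<2^{l+1}$ gives, for all $N$,
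$$E\sup_z\frac{\|\sum_{j\in J}\xi_j(z)\|}{\ell(|\tau|)}\le C\sqrt{Np}.$$

We restore the weights as in the classical multiplier inequality (van der Vaart and Wellner, 1996, Section 2.9). Relabel so that $a_1\ge\dots\ge a_n$, and set $a_{n+1}=0$. Then
$$\sum_ja_j\xi_j=\sum_{N=1}^n(a_N-a_{N+1})\sum_{j\le N}\xi_j.\tag{10}$$
The expected supremum of the weighted sum, divided by $\ell(|\tau|)$, is therefore at most
$$C\sqrt p\sum_N\frac{a_N}{\sqrt N}\le C\sqrt p\;n^{(1/2-1/q)_+}\Big(\sum_ja_j^q\Big)^{1/q}\qquad(q>1,\ q\ne2).$$
We have $Ea_j^q<\infty$ for $q<2\kappa/\alpha$. Choose such a $q>2$ if $\kappa>\alpha$, and take $q=1/(1-b)$ otherwise. Taking expectations and dividing by $n$ gives $C\sqrt p\,n^{-b}$, as required.

Next we compare $m$ with $m^0$. Write $h_j-h_j^0=\Delta_j-\bar\Delta$, where by (3)
$$\|\Delta_j\|\le\sqrt2\,|(Q\Gamma)^TX_j|+\sqrt2\,M^{\alpha/2}\mathbf 1\{j\text{ is altered}\}.$$
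By (T1) and a union bound over at most $(e/\varepsilon)^{\varepsilon n}$ sets,
$$\max_{|J|\le\varepsilon n}\ \sup_{|\omega|=1}\frac1n\sum_{j\in J}(1+|\omega^TX_j|)^2\le C\{p/n+\varepsilon\log(e/\varepsilon)\}.$$
Cauchy–Schwarz now gives $n^{-1}\sum_j\|h_j-h_j^0\|(1+|\omega^TX_j|)\le C\rho$. This proves (7). Since $\|\Psi_j\|\le Ca_j$, it also gives $\bar h\le C$.

Finally, $R(\tau)=(m-\mu)(\tau)-\varphi(\tau)(m-\mu)(P\tau)$, and $R$ vanishes on $S$. This gives (8). Since $m-\mu$ vanishes at $0$ and $\int\ell(2|t|)^2\min(1,t^2)\,d\pi_0<\infty$, we also obtain (9). ∎

The next lemma shows that every stage has signal, and that a random direction detects some of it. A *frame* is a matrix of $k<d$ orthonormal vectors in $S$, with $k=0$ allowed.

**Lemma 3.2.** *(a) For each $\eta\ge0$,*
$$\lambda:=\inf_{\text{frames }\Gamma}\ \max\{f(u;\Gamma):u\in S,\ |u|=1,\ \Gamma^Tu=0\}>0.$$

*(b) There is an integer $k_*$, determined by $\alpha$ and the law of $(U,Y)$, with the following property. For each $\zeta>0$ there is $c>0$ such that, for all $p$, all $\eta\ge1$ and all frames $\Gamma$, a uniformly random unit vector $\beta\perp\Gamma$ satisfies*
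$$\Pr\{f(\beta;\Gamma)\ge c(p\eta)^{-k_*}\}\ge1-\zeta.$$

**Proof.** (a) Suppose that $\mu$ vanishes on $S\cap\Gamma^\perp$. By uniqueness of characteristic functions, the component of $U$ in that space is independent of $(\Gamma^TU,Y)$. Then $\operatorname{span}(\Gamma)$ has the independence property in (A1), which contradicts minimality. So each maximum is positive. It is continuous in $\Gamma$, and the set of frames is compact.

(b) For unit $\omega\in S\cap\Gamma^\perp$, condition (A2) gives a convergent expansion
$$\mu(x\omega)=\sum_{s\ge1}x^sT_s(\omega;\Gamma).$$
Here $T_s$ is a homogeneous polynomial in $\omega$, and is continuous in $\Gamma$. By (a), some $T_s(\cdot\,;\Gamma)$ is nonzero on $S\cap\Gamma^\perp$. This is an open condition on $\Gamma$, so by compactness we may always take $s\le k_*$ for a fixed $k_*$.

Put $A=\max_{s\le k_*}\|T_s(\omega;\Gamma)\|$. For each $\Gamma$, we have $A>0$ for almost every $\omega$. In fact, $\sup_\Gamma\Pr(A\le c)\to0$ as $c\to0$ when $\omega$ is uniform. To see this, represent $\omega$ as the normalized projection of a single normal vector. Along any convergent sequence of frames, $A$ then converges almost surely to a positive limit.

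Write $P\beta=|P\beta|\,\omega$, so that $\omega$ is uniform. For small $c_1$, with probability at least $1-\zeta$, we have both $A\ge c_1$ and $|P\beta|\ge c_1/\sqrt p$. Taylor's theorem and equivalence of norms on polynomials of degree at most $k_*$ give, for $0<y\le1$,
$$\Big(\frac1y\int_0^y\|\mu(x\omega)\|^2dx\Big)^{1/2}\ge c_2Ay^{k_*}-Cy^{k_*+1}.$$
Take $y=c_3(p\eta)^{-1/2}$, with $c_3$ so small that the right side is at least $c_1c_2y^{k_*}/2$ and $y/|P\beta|\le t_0/\sqrt\eta$. Restrict the integral defining $f$ to $0<t\le y/|P\beta|$. There $|\varphi(t\beta)|\ge1/2$, and the density of $\pi_\eta$ is at least $\chi(1)|P\beta|/y$. Hence
$$f(\beta;\Gamma)\ge\frac{\chi(1)}{4y}\int_0^y\|\mu(x\omega)\|^2dx\ge c(p\eta)^{-k_*}.\qquad∎$$

For $\eta>0$, (3) and Hölder's inequality show that $f^{1/2}$ is $C$-Lipschitz in $(\beta,\Gamma)$ on bounded sets. If $\Gamma^T\hat\Sigma\Gamma=I_k$, $k<d$ and $\rho=o_P(1)$, then orthonormalizing $P\Gamma$ gives a frame within $C\rho$ of $\Gamma$. These facts and (9) let us transfer Lemma 3.2 to the sample.

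Let $\operatorname{dist}(\Gamma,S)$ be the sine of the largest principal angle between $\operatorname{span}(\Gamma)$ and $S$. It is at most $2\|Q\Gamma\|$ when $\Gamma^T\hat\Sigma\Gamma=I$.

**Theorem 3.3.** *Assume (A1)–(A3) and $r\to0$, and fix $\eta>0$. Let $\hat\Gamma$ consist of $d$ successive maximizers of (2). Then*
$$\operatorname{dist}(\hat\Gamma,S)=O_P(r).$$
*The first $d$ maximum values are at least $\lambda-o_P(1)$. If $p>d$, the next one is $O_P(r^2)$. Thus $d$ is estimated consistently by stopping when the maximum falls below $\zeta_n$, for any $\zeta_n\to0$ with $r^2/\zeta_n\to0$.*

**Proof.** Let $\beta$ be a maximizer at some stage. Put $u=P\beta$, $v=Q\beta$ and $\delta=|v|$. We claim that
$$\delta\,F(\beta)^{1/2}\le C\rho.\tag{11}$$
Since $m(t\beta)=\varphi(tv)m(tu)+R(t\beta)$ and $|\varphi|\le1$, (8) gives
$$F(\beta)^{1/2}\le F(u)^{1/2}+C\rho\delta.\tag{12}$$

Let $u'=u-\Gamma\Gamma^T\hat\Sigma u$, which satisfies the orthogonality constraint. Because $\Gamma^T\hat\Sigma u=-\Gamma^T\hat\Sigma v$, we have $|u'-u|\le C\rho\delta$. Also,
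$$u'^T\hat\Sigma u'\le u^T\hat\Sigma u=1-2u^T\hat\Sigma v-v^T\hat\Sigma v\le1+Cr\delta-\delta^2/2.$$
If $\delta\le4Cr$, then (11) holds because $F\le C$. Otherwise the right side is at most $1-\delta^2/4$. Rescaling $u'$ to be feasible and using (5) gives
$$F(u')\le(1-\delta^2/4)^{\alpha/2}F(\beta).\tag{13}$$
This also holds if $u'=0$. By Lemma 3.1, $F^{1/2}$ is $C$-Lipschitz on bounded sets. So (12) and (13) imply
$$F(\beta)^{1/2}\le(1-\alpha\delta^2/16)F(\beta)^{1/2}+C\rho\delta,$$
which proves (11).

Now argue by induction, supposing that $k<d$ and $\rho=O_P(r)$. Apply Lemma 3.2(a) to the frame near $\Gamma$. The resulting vector is within $C\rho$ of a feasible vector, so the maximum of $F$ is at least $\lambda-o_P(1)$. By (11), $\delta=O_P(r)$, which completes the induction.

When $k=d$, every feasible $\beta$ satisfies $|(P\Gamma)^Tu|\le Cr$, and hence $|u|\le Cr$. Inequality (12), which holds for all feasible $\beta$, and $F(0)=0$ then give $F(\beta)\le Cr^2$. ∎

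Replacing $Y$ by $\arctan Y$ preserves (A1). Theorem 3.3 then gives the rate $\sqrt{p/n}+\varepsilon\sqrt{\log(e/\varepsilon)}$, with no moment condition on $Y$ and for outliers of any size.

We next treat $\eta=0$. For $d=1$, this is the estimator in Proposition 3.1 of HYZ, with their "arg min" read as "arg max". The proof also applies if the constraint uses the true covariance.

**Proposition 3.4.** *Assume (A1)–(A3) and $r\to0$. Let $\beta$ maximize (2) with $k=0$ and $\eta=0$. Then $|Q\beta|=O_P(r^{1/2})$. If the data are clean and $\kappa>2$, then*
$$|Q\beta|=O_P\big(\sqrt{p/n}\big).$$

**Proof.** Keep the preceding notation; now $u'=u$. By (9), homogeneity and Lemma 3.2(a), $F(\beta)\ge\lambda-o_P(1)$. We may assume $\delta>4Cr\ge r$. Then (13) gives
$$F(u)\le(1-2x)F(\beta),\qquad x=\alpha\delta^2/16.$$
By (8), $F(\beta)^{1/2}\le F(u)^{1/2}+Cr$. Thus $\delta^2\le Cr$, which is the first claim.

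For the second claim, $r=\sqrt{p/n}$. Put $\sigma(\tau)^2=1-|\varphi(\tau)|^2$. Cauchy–Schwarz gives
$$\|m(t\beta)\|^2\le\big(|\varphi(tv)|\,\|m(tu)\|+\|R(t\beta)\|\big)^2\le(1+x)\Big(\|m(tu)\|^2+\frac{\|R(t\beta)\|^2}{\sigma(tv)^2+x}\Big).$$
Integrating, and using $(1+x)(1-2x)\le1-x$, we obtain
$$xF(\beta)\le2\int\frac{\|R(t\beta)\|^2}{\sigma(tv)^2+x}\,d\pi_0(t).\tag{14}$$
It remains to bound this integral by $Cr^2$. For $|t|\le t_0/\delta$, (6) and (8) bound the integrand by $Cr^2\ell(2|t|)^2\min(1,t^2)$. That range therefore contributes at most $Cr^2$.

At higher frequencies $\sigma$ may vanish, for example when $V$ is a lattice variable. Fix $q\in(4/\alpha,2\kappa/\alpha)$ and put $\ell_1(\tau)=\log\{(3+|\tau|)n/p\}$. We show that, uniformly in $\tau$,
$$\|R(\tau)\|\le C\ell_1(\tau)\{r\sigma(\tau)+r^{2-2/q}\}.\tag{15}$$

Condition on the $(U_j,Y_j)$, and write $R=n^{-1}\sum_ja_j\xi_j$, where now
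$$a_j=(1+|U_j|)(1+\|h_j\|),\qquad\xi_j(\tau)=a_j^{-1}e^{i\tau^TU_j}\{e^{i\tau^TV_j}-\varphi(\tau)\}h_j.$$
Order the weights decreasingly. The $\xi_j$ are independent and centered, with $\|\xi_j\|\le2$ and $E\|\xi_j\|^2\le\sigma(\tau)^2$.

For $T=1,2,4,\dots$, take a $(p/n)$-net of $\{|\tau|\le T\}$ with log-cardinality at most $H_T=p\log(3Tn/p)$. Apply (T2) with deviation parameter $4H_T$, at every net point and to every partial sum. Since $H_T\ge\log(3Tn)$, the total failure probability tends to zero. By (T1), moving to the nearest net point changes any partial sum by at most $Cp$. Also, $\sigma$ is 1-Lipschitz. Using the trivial bound $2N$ when $N<p$, we get
$$\Big\|\sum_{j\le N}\xi_j(\tau)\Big\|\le C\ell_1(\tau)\{\sigma(\tau)\sqrt{Np}+\min(N,p)\}\qquad\text{for all }N,\tau.$$
Insert this into (10). Since $q>2$ and $\sum_ja_j^q\le Cn$, we have $\sum_Na_N/\sqrt N\le C\sqrt n$ and $\sum_{j\le p}a_j\le Cp^{1-1/q}n^{1/q}$. This proves (15).

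By (15) and $\delta\ge r$, the range $|t|>t_0/\delta$ contributes to (14) at most
$$C\delta^\alpha\log^2(1/r)\big(r^2+r^{4-4/q}\delta^{-2}\big)\le Cr^2\log^2(1/r)\big(\delta^\alpha+r^{\alpha-4/q}\big).$$
This is $o_P(r^2)$, because $\delta^2\le Cr$ and $\alpha>4/q$. ∎

### 3.1. Convergence analysis

Let $\eta>0$. Set $s_\eta=0$ if $V$ is normal. Otherwise set
$$s_\eta^2=\int_{|t|>t_0/2}|t|^4\,d\pi_\eta(t).$$
The decay of $\chi$ gives $s_\eta\le Ce^{-c\sqrt\eta}$ for $\eta\ge1$. Write $F_l=F(\beta_l)$.

**Theorem 3.5.** *Assume (A1)–(A3) and $r\to0$, and consider any stage of Algorithm 1.*

*(a) From every start, $F_l$ is nondecreasing and the whole sequence $\beta_l$ converges to a stationary point.*

*(b) With probability tending to one, the following holds simultaneously for all starts. If $F_{l_0}^{1/2}>8\bar hs_\eta/\alpha$, then for all $l\ge l_0$,*
$$|Q\beta_l|\le2\exp\{-\alpha\gamma F_{l_0}(l-l_0)/3\}+C\rho\,F_{l_0}^{-1/2}.\tag{16}$$
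*In particular, every stationary point above this level satisfies $|Q\beta|\le C\rho F(\beta)^{-1/2}$. The level is zero when $V$ is normal.*

*(c) Let $d=1$ and fix $\eta$. If the start is above this level and $F_0/r^2\to\infty$ in probability, then the limit satisfies $|Q\beta_\infty|=O_P(r)$.*

**Proof.** (a) In the coordinates $\theta$, the projection inequality and $\gamma\le1/(2L)$ give
$$F_{l+1}\ge F_l+\tfrac L2|\theta_{l+1}-\theta_l|^2.$$
By Attouch, Bolte and Svaiter (2013, Theorem 5.3), a bounded projected gradient sequence with fixed step below $1/L$ converges to a stationary point if the constrained objective has the Kurdyka–Łojasiewicz property. This property holds here because $F$ is real analytic and the constraint set is a sphere.

(b) Write $\beta=u+v$ and $\delta=|v|$ as before. Abbreviate $F=F(\beta)$ and $g=Q\nabla F(\beta)$. Differentiating (1) four times gives
$$I_4:=\int t^4d\pi_\eta=3\alpha(2-\alpha)\eta^{\alpha/2-2}.$$
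By (4), $\omega^T\nabla F=2\operatorname{Re}\int\langle m(t\beta),tD_\omega m(t\beta)\rangle\,d\pi_\eta$. For unit $\omega\perp S$,
$$D_\omega m(t\beta)=D_\omega\varphi(tv)\,m(tu)+D_\omega R(t\beta).$$
Since $\|m\|\le\bar h$, Lemma 3.1 and Cauchy–Schwarz yield
$$|\nabla F|\le C\sqrt F,\qquad|g|\le2\sqrt F\,\big(\bar h\sqrt{I_4}\,\delta+C\rho\big).\tag{17}$$

We next prove the one-sided bound
$$v^Tg\le2\sqrt F\,\big(\bar hs_\eta\delta^2+C\rho\delta\big).\tag{18}$$
Let a prime denote the derivative along $tv$ at $t\beta$. Then $v^Tg=2\int\operatorname{Re}\langle m,m'\rangle\,d\pi_\eta$ and $m'=\varphi'm(tu)+R'$.

For $|t|\le t_0/2$, substitute $m(tu)=(m-R)/\varphi$. By (6), $\operatorname{Re}(\varphi'/\varphi)\le0$ and $|\varphi'/\varphi|\le2|tv|^2$. Hence, by (8),
$$\operatorname{Re}\langle m,m'\rangle\le\|m\|\,\Big\|R'-\frac{\varphi'}\varphi R\Big\|\le C\|m\|\,\rho\delta\,|t|(1+|t|^2)\,\ell(2|t|).$$
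If $V$ is normal, then $\varphi'/\varphi=-|tv|^2$, so this bound holds for every $t$. Otherwise, for $|t|>t_0/2$ we use
$$\|m'\|\le\bar h|t|^2\delta^2+C\rho\delta|t|\,\ell(2|t|).$$
Integration and Cauchy–Schwarz give (18).

Now take $\beta=\beta_l$ with $l\ge l_0$, and put $x=\alpha\gamma F$. Since $F$ and its gradient vanish at $0$, we have $F\le L/2$, and so $x\le1/2$. The level condition gives $4\gamma\sqrt F\,\bar hs_\eta\le x/2$. The choice of $\gamma$ gives $8\gamma^2F\bar h^2I_4\le x/2$. Thus (17) and (18) imply
$$|v+\gamma g|^2\le(1+x)\delta^2+C\gamma\rho\delta\sqrt F+C\gamma^2\rho^2F.$$
In addition, $|Q(\hat\Sigma^{-1}-I-\Gamma\Gamma^T)\nabla F|\le C\rho\sqrt F$. Therefore
$$|Q\tilde\beta|\le(1+x/2)\delta+C\gamma\rho\sqrt F.$$

The normalization shrinks this by a larger factor. Indeed, Cauchy–Schwarz and (5) give
$$(\tilde\beta^T\hat\Sigma\tilde\beta)^{1/2}\ge\beta^T\hat\Sigma\tilde\beta=1+\gamma\beta^T\nabla F\ge1+x.$$
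Put $\delta_*=2C\rho/(\alpha F_{l_0}^{1/2})$, so that $C\gamma\rho\sqrt F\le x\delta_*/2$. Then
$$(|Q\beta_{l+1}|-\delta_*)_+\le\frac{1+x/2}{1+x}(\delta-\delta_*)_+\le e^{-x/3}(\delta-\delta_*)_+.$$
Iterating proves (16). By (5), a stationary point has a nonnegative Lagrange multiplier and is therefore a fixed point of the update. This gives the last assertion.

(c) By (16), $|Q\beta_\infty|=o_P(1)$. Since $d=1$, (9) gives $F(\beta_\infty)=\lambda+o_P(1)$. Now apply (b) to the stationary point $\beta_\infty$. ∎

**Corollary 3.6.** *Assume (A1)–(A3). Let $\eta=\eta_n\ge1$ and $A_n=(p\eta)^{k_*/2}$, and suppose that $s_\eta A_n\to0$ and $rA_n^d\to0$. At each stage, draw one start with $\hat\Sigma^{1/2}\beta_0$ uniform on the feasible sphere, and run $\lceil3\log n/(\alpha\gamma F_0)\rceil$ iterations. Then the output satisfies*
$$\operatorname{dist}(\Gamma,S)=O_P(rA_n^d),$$
*and the total number of iterations is $O_P\{A_n^2(p+\log n)\log n\}$.*

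**Proof.** Suppose inductively that $\rho=O_P(rA_n^k)$ at a stage $k<d$, and let $\Gamma_0$ be the frame near $\Gamma$. Generate the start by projecting and normalizing an independent standard normal vector. Projecting the same vector onto $\Gamma_0^\perp$ and normalizing gives a uniform unit vector within $O_P(\rho)$ of $\beta_0$.

Since $\rho A_n=o_P(1)$, Lemma 3.2(b) and (9) give $F_0^{-1/2}=O_P(A_n)$. Since $s_\eta A_n\to0$, the level condition holds with probability tending to one. By (16), the new column is within $O_P(rA_n^{k+1})$ of $S$. The iteration count follows from
$$\gamma^{-1}\le C\big(1+\max_j|Z_j|^2\big)=O_P(p+\log n).\qquad∎$$

The condition $s_\eta A_n\to0$ always holds for $\eta=\log^3n$. So for clean data, a sample size polynomial in $p$ suffices for every fixed law of $(U,Y)$. If $p$ is fixed, $\eta$ may tend to infinity arbitrarily slowly, and the rate is $r$ up to an arbitrarily slowly growing factor. If in addition $V$ is normal, $\eta=1$ gives exactly the rate $r$.

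The same argument gives an error bound for the joint criterion of HYZ, in terms of its Lagrange multiplier.

**Proposition 3.7.** *Assume (A1)–(A3), $r\to0$ and $\eta>0$. Define $F$ by (2) with $k=0$ and $\beta\in\mathbb R^{p\times d}$, and define $s_\eta$ using $t\in\mathbb R^d$. Every stationary point on $\{\beta^T\hat\Sigma\beta=I_d\}$, with $\Lambda=\beta^T\nabla F(\beta)$, satisfies*
$$\big\{\lambda_{\min}(\Lambda)-2\bar hs_\eta\sqrt F\big\}\,\|Q\beta\|_F\le Cr\sqrt F.$$

**Proof.** Put $v=Q\beta$ and $\delta=\|v\|_F$. Formula (4), the first bound in (17), and the proof of (18) remain valid with $\beta t$ in place of $t\beta$ and the trace inner product. Stationarity means that $\nabla F=\hat\Sigma\beta\Lambda$ with $\Lambda$ symmetric. Since $\|\Lambda\|_F\le C\sqrt F$,
$$\operatorname{tr}(v^T\nabla F)\ge\lambda_{\min}(\Lambda)\delta^2-Cr\delta\sqrt F.$$
Comparing this with (18) proves the claim. ∎

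## 4. Examples

### 4.1. The rate is optimal

Let $p\ge2$, $X\sim N(0,I_p)$ and $Y=\beta^TX+\xi$, where $|\beta|=1$ and $\xi$ is an independent standard normal variable. The law of $(U,Y)$ does not depend on $\beta$. The Kullback–Leibler divergence between the sample laws at $\beta$ and $\beta'$ is $n|\beta-\beta'|^2/2$.

A spherical cap of radius $c\sqrt{p/n}$ contains $e^{c'p}$ points separated by a fixed fraction of that radius. Fano's inequality, or the two-point bound when $p$ is bounded, shows that every estimator has error at least $c''\sqrt{p/n}$ with probability bounded away from zero for some $\beta$. This is the standard lower bound; see also Lin, Li, Huang and Liu (2021). It matches Theorem 3.3 and Proposition 3.4.

### 4.2. The moment exponent is sharp

Fix $\kappa<\kappa'<\alpha/2$ and $\eta\ge0$, and take $p=2$, $d=1$. Let $U$ be uniform on $[-\sqrt3,\sqrt3]$. Let $V$ be symmetric with variance one, supported on $[-A,A]$ with a positive density. Let $Y=U+\xi$, where $\Pr(\xi>y)=y^{-\kappa'}$ for $y\ge1$, and take $U,V,\xi$ independent. Then $E|Y|^\kappa<\infty$. We show that the maximizer of (2) is inconsistent when $A$ is large.

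Let $\Phi_j(\beta)\in L^2(\pi_\eta)$ be the function $t\mapsto e^{it\beta^TX_j}$ minus its sample mean. Then
$$F(\beta)^{1/2}=\Big\|\frac1n\sum_j\Phi_j(\beta)\otimes\Psi(Y_j)\Big\|,\qquad\|\Psi(Y_j)\|=\sqrt2\,|Y_j|^{\alpha/2}.$$
By (1), the following hold for feasible $\beta$ with probability tending to one:

* $\|\Phi_j\|\le C_A$ for a constant $C_A\ge1$;
* $\|\Phi_j\|\le10$ if $|Q\beta|\le1/A$;
* $\|\Phi_j\|\ge13$ if $\beta\perp S$, $V_j>A/2$ and $A$ is large.

Suppose some index $j$ satisfies
$$V_j>A/2,\qquad|Y_j|^{\alpha/2}>C_A\sum_{j'\ne j}|Y_{j'}|^{\alpha/2}.\tag{19}$$
Then $nF^{1/2}/\|\Psi(Y_j)\|$ is at least $12$ at $\beta\perp S$, and at most $11$ wherever $|Q\beta|\le1/A$. So every maximizer has $|Q\beta|>1/A$.

The variable $|Y|^{\alpha/2}$ has tail index $a=2\kappa'/\alpha<1$. The sum in (19) is therefore $O_P(n^{1/a})$, and (19) has probability at least $c/n$ for each $j$. These events are disjoint, so their union has probability at least $c$.

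The same argument applies to outliers. Take $\xi$ bounded, and move one response with $V_j>A/2$ by $M$. Then $\varepsilon=1/n$, and (19) holds for large $n$ if $\varepsilon^2M^\alpha\to\infty$. Theorem 3.3 gives consistency if $\varepsilon^2M^\alpha\log n\to0$. The tolerable size of a single outlier is thus $n^{2/\alpha}$, up to a logarithmic factor.

## 5. Discussion

Two properties of α-dCov drive these results. Independent noise damps its Fourier integrand, and dilation increases it at least at rate $\alpha$. Together they replace the curvature and initialization assumptions of a local analysis. The thresholds $\kappa=\alpha/2$ and $M=n^{2/\alpha}$ quantify the observation of HYZ that a smaller $\alpha$ is more robust.

The analysis retains the independence condition and does not cover outliers in the predictors. For $d\ge2$, the unconditional guarantees concern successive extraction; the bound for the joint criterion is informative only when $\Lambda$ is sufficiently positive definite. The powers of $p$ in Corollary 3.6 are not claimed to be optimal.

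## References

Attouch, H., Bolte, J. and Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137, 91–129.

Chen, Y., Li, Y., Liu, K. and Ruan, F. (2023). A theory of feature learning in kernel models. arXiv:2310.11736.

Huang, H.-H., Yu, F. and Zhang, T. (2024). Robust sufficient dimension reduction via α-distance covariance. arXiv:2402.00778.

Janson, S. (2021). On distance covariance in metric and Hilbert spaces. *ALEA*, 18. arXiv:1910.13358.

Jordan, M. I., Liu, K. and Ruan, F. (2021). On the self-penalization phenomenon in feature selection. arXiv:2110.05852.

Li, Y. and Ruan, F. (2025). Gradient flow in the kernel learning problem. arXiv:2506.08550.

Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Annals of Statistics*, 49, 1–20.

Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory of Probability and Its Applications*, 30, 143–148.

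Sheng, W. and Yin, X. (2013). Direction estimation in single-index models via distance covariance. *Journal of Multivariate Analysis*, 122, 148–161.

Sheng, W. and Yin, X. (2016). Sufficient dimension reduction via distance covariance. *Journal of Computational and Graphical Statistics*, 25, 91–104.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 35, 2769–2794.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vempala, S. S. and Xiao, Y. (2011). Structure from local optima: learning subspace juntas via higher order PCA. arXiv:1108.3329.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, R. and Chen, X. (2021). MM algorithms for distance covariance based sufficient dimension reduction and sufficient variable selection. *Computational Statistics & Data Analysis*, 155, 107089.

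Yin, X., Li, B. and Cook, R. D. (2008). Successive direction extraction for estimating the central subspace in a multiple-index regression. *Journal of Multivariate Analysis*, 99, 1733–1757.
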